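# A least-squares proof of the graph Koksma–Hlawka duality theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

This note gives a short, self-contained proof of the total-variation Koksma–Hlawka theorem on a finite connected graph with positive edge weights. The theorem is proved in its complete form: cut discrepancy equals minimum flow congestion, it bounds the integration error with sharp constant one, and it is the dual norm of graph total variation. The proof chooses a capacity-bounded flow with least-squares residual and sums the residual over the vertices where it is largest, a device borrowed from load balancing. It uses no max-flow/min-cut theorem, augmenting path, coarea formula, or separation theorem. The simplification concerns the complete statement. For the error bound alone, the familiar coarea computation is at least as short.

## 1 Classical and graph Koksma–Hlawka inequalities

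For points $x_1,\dots,x_m\in[0,1]^d$ and a function $f$ of bounded Hardy–Krause variation, the Koksma–Hlawka inequality [10] states that

$$
\left|\frac1m\sum_{i=1}^m f(x_i)-\int_{[0,1]^d}f(x)\,dx\right|\le V_{\rm HK}(f)\,D^*(x_1,\dots,x_m).
$$

The star discrepancy $D^*$ is the largest error on the indicator of an anchored box. The inequality therefore passes from indicators to general integrands.

The source note [1] proves an analogue on weighted graphs, with vertex cuts in place of boxes. Its main result has three parts (Proposition 3.1, Theorem 3.2, and Corollary 3.3 there): a flow formula for the discrepancy, the error bound, and exact duality. There are two standard routes to these statements.

(i) Obtain an optimal flow from the max-flow/min-cut theorem or from a path-augmentation argument, and then sum by parts. The proof in [1] is of this kind.

(ii) Obtain the error bound from the coarea formula, and then recover the flow by convex duality.

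Section 3 proves all three statements from one minimization and the discrepancy bound for one cut. The only facts assumed are that a continuous function on a compact box has a minimum, and that a coordinate with nonzero partial derivative at that minimum lies at the corresponding end of its interval. Section 4 compares the proofs and credits the ideas used.

## 2 Graphs, flows, and cut discrepancy

Throughout, $G=(V,E,w)$ is a finite connected undirected graph with $|V|\ge2$ and weights $w_e>0$. Signals and signed measures are vectors in $\mathbb R^V$, and $\eta(S)=\sum_{v\in S}\eta(v)$. Orient the edges in any way, and put $(Bf)_e=f(v)-f(u)$ for $e=(u,v)$. The total variation of $f$ is

$$
\mathrm{TV}_G(f)=\sum_{e\in E}w_e\,|(Bf)_e|.
$$

Let $\partial S$ be the set of edges with exactly one endpoint in $S$. The vector $B\mathbf 1_S$ equals $\pm1$ on $\partial S$ and $0$ elsewhere, so $\mathrm{TV}_G(\mathbf 1_S)=w(\partial S)$.

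**Definition 2.1 (Discrepancy and congestion).** For $\eta\in\mathbb R^V$ with $\eta(V)=0$, and for a flow $q\in\mathbb R^E$, set

$$
D_{{\rm cut},G}(\eta)=\max_{\emptyset\ne S\subsetneq V}\frac{|\eta(S)|}{w(\partial S)},
\qquad
\operatorname{cong}(q)=\max_{e\in E}\frac{|q_e|}{w_e}.
$$

For probability measures, write $D_{{\rm cut},G}(\nu,\mu)=D_{{\rm cut},G}(\nu-\mu)$.

The definition gives

$$
|\eta(S)|\le D_{{\rm cut},G}(\eta)\,w(\partial S)\qquad\text{for every }S\subseteq V,\tag{1}
$$

where both sides vanish for $S=\emptyset$ and $S=V$.

The net inflow $B^{\mathsf T}q$ of a flow has total mass zero, since $B\mathbf 1_V=0$. Estimating term by term,

$$
|\langle f,B^{\mathsf T}q\rangle|=\Big|\sum_{e\in E}(Bf)_e\,q_e\Big|\le \mathrm{TV}_G(f)\operatorname{cong}(q).\tag{2}
$$

For the indicators $f=\mathbf 1_S$, this says that

$$
D_{{\rm cut},G}(B^{\mathsf T}q)\le\operatorname{cong}(q).\tag{3}
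$$

## 3 A least-squares proof of the graph theorem

The three statements below carry the same numbers as in [1].

**Proposition 3.1 (Flow formula).** If $\eta\in\mathbb R^V$ and $\eta(V)=0$, then

$$
\min_{B^{\mathsf T}q=\eta}\operatorname{cong}(q)=D_{{\rm cut},G}(\eta).
$$

*Proof.* Put $D=D_{{\rm cut},G}(\eta)$. By (3), it suffices to solve $B^{\mathsf T}q=\eta$ in the box $|q_e|\le Dw_e$. Choose $q$ in this box to minimize $\frac12\|r\|_2^2$, where $r=\eta-B^{\mathsf T}q$. Let $S$ be the set of vertices at which $r$ is largest.

The partial derivative of $\frac12\|r\|_2^2$ with respect to $q_e$ is $-(Br)_e$. If $e\in\partial S$, then $(Br)_e$ is nonzero and has the sign of $(B\mathbf 1_S)_e$, so minimality forces $q_e=Dw_e\,(B\mathbf 1_S)_e$. Hence, by (1),

$$
|S|\max_V r=r(S)=\eta(S)-\langle B\mathbf 1_S,q\rangle=\eta(S)-D\,w(\partial S)\le0.\tag{4}
$$

Thus $r\le0$ everywhere. Since $r(V)=0$, it follows that $r=0$. ∎

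In words, the vertices with the greatest unmet demand receive flow at full capacity through every boundary edge. By (1), that is enough to meet their demand.

**Theorem 3.2 (Koksma–Hlawka inequality on a graph).** If $f,\eta\in\mathbb R^V$ and $\eta(V)=0$, then

$$
|\langle f,\eta\rangle|\le \mathrm{TV}_G(f)\,D_{{\rm cut},G}(\eta).\tag{5}
$$

In particular, any two probability measures $\nu,\mu$ on $V$ satisfy

$$
\left|\int_V f\,d\nu-\int_V f\,d\mu\right|\le \mathrm{TV}_G(f)\,D_{{\rm cut},G}(\nu,\mu).\tag{6}
$$

*Proof.* Insert the flow just constructed into (2). ∎

**Corollary 3.3 (Dual norms and equality).** For every $\eta$ of total mass zero and every signal $f$,

$$
D_{{\rm cut},G}(\eta)=\max_{\mathrm{TV}_G(g)\le1}\langle g,\eta\rangle,
\qquad
\mathrm{TV}_G(f)=\max_{\substack{\xi(V)=0\\ D_{{\rm cut},G}(\xi)\le1}}\langle f,\xi\rangle.
$$

The constant one in (6) is best possible for every pair $\nu\ne\mu$.

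*Proof.* By (5), neither right-hand side exceeds its left-hand side. If $S$ attains the maximum in Definition 2.1, then $g=\pm\mathbf 1_S/w(\partial S)$, with the sign of $\eta(S)$, gives equality in the first formula.

For the second formula, take $q_e=w_e\operatorname{sgn}(Bf)_e$ and $\xi=B^{\mathsf T}q$. Then $D_{{\rm cut},G}(\xi)\le1$ by (3), and $\langle f,\xi\rangle=\langle Bf,q\rangle=\mathrm{TV}_G(f)$.

Finally, if $\nu\ne\mu$, the indicator of a maximizing set for $\nu-\mu$ makes the two sides of (6) equal and positive. ∎

**Remark 3.4 (Several components).** Suppose that $G$ is disconnected and has at least one edge, and restrict the maximum in Definition 2.1 to sets with nonempty boundary. If $\eta$ has mass zero on every component, then (1) still holds, because a set with empty boundary is a union of components. Proposition 3.1 and Theorem 3.2 then hold with the same proofs. If $\eta(C)\ne0$ for some component $C$, the signal $\mathbf 1_C$ has zero variation and nonzero error, so no finite bound of this form exists.

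## 4 Interpretation and earlier work

The statements in Section 3 are known. Proposition 3.1 is the undirected case of Gale's feasibility theorem [6]. For unweighted graphs, both the flow formula and the cut formula for the dual norm of total variation appear in Ben-Ameur, Bianchi, and Jakubowicz [3, Propositions 1 and 3]. The proof above is simpler than the two standard routes in the following respects.

**Comparison with network-flow proofs.** The proof in [1] builds a directed network with a new source and sink, computes its cut capacities, invokes max-flow/min-cut, and converts the result to a signed flow. Section 3 needs none of these steps.

A more direct known argument is the one given for Hoffman's circulation theorem in Schrijver [11, Chapter 11]. It minimizes the $\ell^1$ norm of the residual, forms the residual graph, excludes augmenting paths, and takes a reachable set as the cut. Paths are needed there because a small transfer between two vertices with positive residual leaves the $\ell^1$ norm unchanged. A small transfer from a larger residual to a smaller one always lowers the $\ell^2$ norm. Single edges therefore suffice, and the cut is read directly from $r$.

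**Comparison with the coarea proof.** Write $D=D_{{\rm cut},G}(\eta)$. After adding a constant to make $f\ge0$, the layer-cake and coarea formulas give

$$
\langle f,\eta\rangle=\int_0^\infty\eta(\{f>t\})\,dt\le D\int_0^\infty w(\partial\{f>t\})\,dt=D\,\mathrm{TV}_G(f).\tag{7}
$$

This is the approach of [3] to the cut formula. If only the error bound is wanted, (7) applied to $\pm f$ is at least as short as Section 3, and this note does not improve on it.

The complete theorem also requires the flow, and on this route that takes a separation argument. Written out in the usual nearest-point way, the argument chooses the same $q$ and $r$ as in Proposition 3.1, derives

$$
\|r\|_2^2=\langle r,\eta\rangle-D\,\mathrm{TV}_G(r),
$$

and applies (7) to $r$. Equation (4) pairs $r$ with $\mathbf 1_S$ instead of with itself. The estimate needed is then (1), which is just the definition of discrepancy. Of the two ingredients in route (ii), the nearest-point step is kept and the level-set decomposition is removed.

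**Origin of the method.** The closest earlier argument is Hajek's analysis of load balancing [7], summarized in Anantharam and Salez [2, Section 1]. There each edge divides a unit load between its endpoints so as to minimize a strictly convex cost, and the most heavily loaded vertices form a densest subgraph. The convex minimization and the choice of the top level set are both taken from that work. They also underlie Fujishige's theory of minimum-norm bases [5]. Projection onto the divergences of bounded flows is the standard dual form of total-variation denoising [4, 8], and minimum-norm pseudoflows are known to encode minimum cuts [9].

What this note adds is the use of that device with capacities set exactly to $D_{{\rm cut},G}(\eta)\,w_e$. With this choice it proves the whole graph Koksma–Hlawka duality theorem, with no prior theory of flows or submodular functions.
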